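# The Optimal Trade-off in the Oil Searching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ locations may hide oil at an unknown depth, and every unit of drilling has unit cost. Suppose that an adversary who knows the depths, but not their assignment to locations, can find $k$ sources with budget $B$. McGregor, Onak and Panigrahy showed that an algorithm with no information can find $k-\tilde O(k^{5/6})$ sources with budget $(1+o(1))B$. We show that the loss need not be polynomial in $k$: budget $(1+\epsilon)B$ suffices to find $k-O(\epsilon^{-1}\log n)$ sources. With no extra budget, the loss is $O(\sqrt{k\ln(en/k)})$. More precisely, for $0\le\epsilon\le1/64$ we prove that the optimal loss is
$$\Theta\left(\min\left\{k,\ \sqrt{k\ln(en/k)},\ \epsilon^{-1}\ln(2+\epsilon^2n)\right\}\right).$$
One algorithm attains this bound without knowing $k$ or $\epsilon$.

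## 1 Introduction

A driller faces $n$ locations and a limited budget. She may leave a well and resume it later, and she learns the depth of a source only by reaching it. The same situation arises whenever effort is divided among tasks of unknown difficulty. Shallow wells reveal nothing about deep oil, while deep wells may consume the budget and return nothing.

No strategy can compete with someone who knows where the oil is. McGregor, Onak and Panigrahy [1] therefore used an adversary who knows the depths only up to a permutation. Their main theorem [1, Theorem 22] loses $\tilde O(k^{5/6})$ of the adversary's $k$ sources, with a budget that is larger by a fraction of about $k^{-1/6}$. To our knowledge this is the best previous bound for nearly equal budgets. We determine the optimal trade-off between extra budget and lost sources.

**Search games:** Kirkpatrick [2] independently introduced this kind of adversary. For a single source, the optimal ratio of costs is logarithmic [1, 2]. Angelopoulos, López-Ortiz and Panagiotou [3] obtained the optimal deterministic ratio $\Theta(\log(n-k))$ for finding $k$ targets, and Angelopoulos and Panagiotou [4] treated weighted targets. These results pay a logarithmic factor in cost and lose no targets. We work at cost ratios close or equal to one.

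**Multi-armed bandits:** With an unlimited supply of independent depths, one fixed cutoff is optimal [1, 5]. Cayci, Eryilmaz and Srikant [6] learn such a cutoff with regret $O(\sqrt{B\log B})$, under assumptions on the distribution. Our setting is harder in two ways. Locations run out, so the cutoff has to change and extra budget need not buy proportionally more oil. Also, the adversary profits from knowing which depths remain unseen.

We borrow three ideas from the bandit literature. Gradually lowering a charge for playing comes from Weber's treatment of the Gittins index [7]. A fixed allowance on total reward, in place of a square-root confidence interval, was used by Simchi-Levi, Zheng and Zhu [8]. Our lower bound follows the standard method of improving a rarely explored option [9].

**The problem:** An instance is a multiset of $n$ depths from $\{1,2,\dots\}\cup\{\infty\}$, where $\infty$ means no oil. The locations receive these depths in a uniformly random order $X_1,\dots,X_n$. Let $\mathrm{OPT}(B)$ be the supremum of the expected number of sources found by adaptive randomized strategies that know the multiset and have expected cost at most $B$. An *oblivious* algorithm does not know the multiset. We write $\mathrm{ALG}(T)$ for the expected number of sources it finds with budget $T$. Our algorithms never exceed their budgets.

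**Our contributions:** Define
$$R(n,k,\epsilon)=\min\left\{k,\ \sqrt{k\ln(en/k)},\ \epsilon^{-1}\ln(2+\epsilon^2n)\right\},$$
where the last term is infinite for $\epsilon=0$. We give an oblivious algorithm that is told only $n$ and its own budget, and satisfies
$$\mathrm{ALG}((1+\epsilon)B)\ \ge\ k-O(R(n,k,\epsilon)),\qquad k=\mathrm{OPT}(B),$$
for every instance and every $\epsilon\in[0,1]$ (Theorem 10). For example:

| Budget | Loss in [1] | Loss here |
|---|---|---|
| $(1+1/\log n)B$ | $\tilde O(k^{5/6})$ | $O(\log^2n)$ |
| $(1+k^{-1/6})B$ | $\tilde O(k^{5/6})$ | $O(k^{1/6}\log n)$ |
| $B$ | not stated | $O(\sqrt{k\ln(en/k)})$ |

A variant that is told $\epsilon$ instead of the budget loses $O(\epsilon^{-1}\ln(2+\epsilon^2n))$ sources at all budgets simultaneously (Theorem 9). For $\epsilon\le1/64$, every oblivious algorithm loses $\Omega(R(n,k,\epsilon))$ on some instance with $\mathrm{OPT}(B)=\Theta(k)$, even if it respects its budget only in expectation (Theorem 13).

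Section 2 studies fixed cutoffs and their estimation from a sample. Section 3.1 bounds the adversary, and Section 3.2 gives the algorithm. Section 4 proves the lower bound. Two probabilistic proofs are deferred to the Appendix.

## 2 Warm-up: Drilling every location to the same depth

We write $\lesssim$ for inequality up to an absolute constant. The letter $Z$ denotes a nonnegative random variable, possibly different at each occurrence, whose $L_q$ norm is bounded by a function of $q$ alone for every $q\ge1$. It never depends on the variables called $\lambda$, $d$ and $D$. Bounds involving $Z$ therefore remain valid when these are chosen adaptively.

For a uniformly random element $X$ of the multiset and an integer $d\ge0$, put
$$F(d)=\Pr[X\le d],\qquad S(x)=\Pr[X\ge x],\qquad c(d)=E[\min(X,d)]=\sum_{x=1}^dS(x).$$
If each unit of drilling is charged $\lambda>0$, the cutoff $d$ earns $w_\lambda(d)=F(d)-\lambda c(d)$ per location. Call $d$ *$\lambda$-optimal* if it maximizes $w_\lambda$.

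Let $\Phi$ be the least nondecreasing concave function on $[0,\infty)$ with $\Phi(nc(d))\ge nF(d)$ for all $d$. It has finitely many linear pieces. For $\nu>0$, call $(b,\nu)$ a *supporting pair* if $b$ maximizes $\Phi(b)-\nu b$. In that case $(b,\Phi(b))$ is a convex combination of $n(c(z),F(z))$ and $n(c(z'),F(z'))$ for some $\nu$-optimal depths $z\le z'$. In particular,
$$\Phi(b)-\nu b=n\,w_\nu(z),\qquad nc(z)\le b.\tag{1}$$

**Lemma 1.** *Let $d$ be $\nu$-optimal.*

*(a) For each $s>0$, at most $2/\nu$ depths $1\le x\le d$ satisfy $s<S(x)\le2s$.*

*(b) For each integer $h\ge0$, we have $F(d)-F(\min(d,h))\le K_0(\nu(h+1))^{-4}\,\nu c(d)$, where $K_0$ is an absolute constant.*

*Proof.* Put $A(x)=\sum_{y=x}^dS(y)$. For $x\le d$, the inequality $w_\nu(d)\ge w_\nu(x-1)$ gives $\nu A(x)\le S(x)$. Applying this at the first depth counted in (a) proves (a).

For (b), assume $h<d$. Then $\nu\le1$, since $w_\nu(d)\ge0$. Also $A(x+1)=A(x)-S(x)\le(1-\nu)A(x)$. At $x=\lfloor(h+1)/2\rfloor+1$ we get
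$$\tfrac12(h+1)S(h+1)\le A(x)\le e^{-\nu h/2}c(d).$$
With $H=\nu(h+1)$, this gives $F(d)-F(h)\le S(h+1)\lesssim H^{-1}e^{-H/2}\nu c(d)\lesssim H^{-4}\nu c(d)$. □

The first $j$ locations give the empirical quantities
$$N_j(d)=\#\{i\le j:X_i\le d\},\qquad C_j(d)=\sum_{i\le j}\min(X_i,d),\qquad W_j^\lambda(d)=N_j(d)-\lambda C_j(d).$$
We control them with a standard maximal inequality, proved in the Appendix.

**Lemma 2.** *Let $m\le n$ and $s\ge1$. Consider a nested family of sets $J$ of depths, each with $m\Pr[X\in J]\le s$. Then, for all these $J$ and all $j\le\min(2m,n)$ simultaneously,*
$$\big|\#\{i\le j:X_i\in J\}-j\Pr[X\in J]\big|\le Z\sqrt s.$$

Fix $\nu>0$, $m\le n$, and a depth $z$ called the *anchor*. With maxima over $j\le\min(2m,n)$, define
$$\Delta^N_m(d)=\max_j|N_j(d)-N_j(z)-j(F(d)-F(z))|,\qquad \Delta^C_m(d)=\nu\max_j|C_j(d)-jc(d)|.$$
Put $\Delta_m=\Delta_m^N+\Delta_m^C$ and $\xi_j=N_j(z)-jF(z)$. For these $j$ and all $\lambda\le4\nu$,
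$$|W_j^\lambda(d)-jw_\lambda(d)-\xi_j|\le4\Delta_m(d).\tag{2}$$

Let $M(s)$ be the largest deviation in Lemma 2 over the three nested families $(d,z]$, $(z,d]$ and $[x,\infty]$. Say that $t\in[0,m]$ has *class* $0$ if $t\le1$, and class $i\ge1$ if $2^{i-1}<t\le2^i$. For a fixed $\eta\in(0,1]$, set
$$Y_0=M(1),\qquad Y_i=(M(2^i)-\eta2^{i-1})^+\quad(1\le i\le\lceil\log_2m\rceil).$$
If $t=m\Pr[X\in J]$ has class $i$, then the deviation of $J$ is at most $\eta t+Y_i$. For $i\ge1$, the variable $Y_i$ is at most both $M(2^i)$ and $M(2^i)^3/(\eta2^{i-1})^2$. Lemma 2 and two geometric sums give
$$\sum_iY_i\le Z\min(1/\eta,\sqrt m).$$
Let $\ell_i(d)$ count the depths $1\le x\le d$ for which $mS(x)$ has class $i$. Since $C_j(d)=\sum_{x=1}^d\#\{i\le j:X_i\ge x\}$, we obtain
$$\Delta_m^N(d)\le\eta m|F(d)-F(z)|+\sum_iY_i,\qquad \Delta_m^C(d)\le\eta m\nu c(d)+\sum_i\nu\ell_i(d)Y_i.\tag{3}$$

The last sum can be large when there is a long stretch with little oil. We next define a test that excludes such stretches.

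Let $a_*$ be a sufficiently large absolute constant. The implicit constants in Lemmas 1–7 do not depend on it. A *schedule* is a nondecreasing function $a:(0,\infty)\to[a_*,\infty)$ such that $a(\lambda)\lambda^{-3/4}$ is nonincreasing. Every schedule is continuous. Put
$$a_m(\lambda)=\min\{a(\lambda),\ a(\lambda)^{1/2}m^{1/4}\},\qquad h(\lambda)=\lfloor a(\lambda)^{1/4}/\lambda\rfloor.$$
A depth $D\le h(\lambda)$ is *acceptable for $(m,\lambda)$* if
$$W_m^\lambda(D)\ge W_m^\lambda(d)-a_m(\lambda)\qquad\text{for all }d\le D.$$

Whenever $\nu$ is fixed, write $\alpha=a(\nu)$ and $\alpha_m=a_m(\nu)$, and call $[\nu/4,4\nu]$ the *window*. For $\lambda$ in the window,
$$\alpha_m/4\le a_m(\lambda)\le4\alpha_m,\qquad \nu h(\lambda)\le4\alpha^{1/4},\qquad \nu(h(\lambda)+1)\ge\alpha^{1/4}/4.\tag{4}$$
Finally, put $\Lambda(\alpha)=\alpha\ln(2+n/\alpha^2)$. Splitting the sums at $m=\alpha^2$ shows that
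$$\sum_{m=1}^n\frac{\alpha_m}m\lesssim\Lambda(\alpha),\qquad \sum_{m=2^i\le n}\alpha_m\lesssim\Lambda(\alpha).\tag{5}$$

**Lemma 3.** *For every $\lambda$ in the window, every $D$ acceptable for $(m,\lambda)$, and every $d\le D$,*
$$\Delta_m^N(d)\le\frac m\alpha|F(d)-F(z)|+Z\alpha_m,\qquad \Delta_m^C(d)\le\frac m\alpha\nu c(d)+Z\alpha_m.$$

*Proof.* Use (3) with $\eta=1/\alpha$. As $\min(\alpha,\sqrt m)\le\alpha_m$, we have $\sum_iY_i\le Z\alpha_m$. It remains to bound $\sum_i\nu\ell_i(D)Y_i$.

Call class $i$ *regular* if $2^i\ge\alpha_m$ and $M(2^i)\le2^{i-2}$. At each depth $x$ of a regular class, between $2^{i-2}$ and $2^{i+1}$ of $X_1,\dots,X_m$ are at least $x$. If $x\le D$ is the first such depth, comparing $D$ with $x-1$ in the definition of acceptability gives
$$\lambda\ell_i(D)2^{i-2}\le2^{i+1}+a_m(\lambda).$$
Thus $\nu\ell_i(D)\lesssim1$, and the regular classes contribute at most $Z\alpha_m$.

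For every other class, $\nu\ell_i(D)\le4\alpha^{1/4}\le4\sqrt{\alpha_m}$ by (4). The sum of $Y_i$ over these classes is at most
$$\sum_{2^i<\alpha_m}M(2^i)+\sum_i\frac{M(2^i)^3}{4^{i-2}}\le Z\sqrt{\alpha_m}.$$
So they too contribute at most $Z\alpha_m$. □

## 3 Finding many sources for an arbitrary set of depths

### 3.1 Bounding the adversary who knows the set of depths

We show that the adversary cannot do much better than $\Phi$. Call drilling from depth $x-1$ to depth $x$ an *$x$-step*.

**Lemma 4.** *For each $x$, prepare an independently shuffled urn with $nS(x)$ balls, of which $n\Pr[X=x]$ are marked as oil. The run of any strategy has the same distribution if each $x$-step is answered by the next ball of urn $x$.*

*Proof.* Consider a history with $t_x$ $x$-steps, of which $f_x$ found oil. Assigning the depths in increasing order shows that the number of consistent assignments is
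$$\prod_x\binom{nS(x)-t_x}{n\Pr[X=x]-f_x}.$$
Hence a further $x$-step finds oil with probability $(n\Pr[X=x]-f_x)/(nS(x)-t_x)$. □

**Lemma 5.** *For every supporting pair $(b,\nu)$, every $\alpha\ge a_*$ and every $B\ge0$,*
$$\mathrm{OPT}(B)\le\Phi(b)+\nu(B-b)+O\big(\nu(B+b)/\alpha+\Lambda(\alpha)\big).$$

*Proof.* We first show that, for all $\lambda'>0$,
$$\mathrm{OPT}(B)\le\lambda'B+\sum_{m=1}^n\frac1mE\Big[\max_dW_m^{\lambda'}(d)\Big].\tag{6}$$
By Lemma 4, a strategy may relabel unfinished locations of equal current depth without changing the distribution of its cost and payoff. So assume that each $x$-step is made at the lowest-numbered unfinished location of current depth $x-1$. Then no location is ever deeper than an unfinished location that precedes it.

Let $\tau_j$ be the total drilling at location $j$. The event $\tau_j\ge x$ implies $X_j\ge x$. It is determined by the strategy's coins, by $X_1,\dots,X_{j-1}$, and by the values $\min(X_i,x)$ for $i\ge j$.

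Condition on $X_1,\dots,X_{j-1}$. Let $\hat S(x)$ be the fraction of $X_j,\dots,X_n$ that are at least $x$. By the preceding paragraph, given $\tau_j\ge x$, the probability that $X_j>x$ is $\hat S(x+1)/\hat S(x)$. Therefore $\pi_x=\Pr[\tau_j\ge x]/\hat S(x)$, with $0/0=0$, is nonincreasing and lies in $[0,1]$. The expected payoff at $j$ minus $\lambda'E[\tau_j]$ equals
$$\sum_x\pi_x\big(\hat S(x)-\hat S(x+1)-\lambda'\hat S(x)\big).$$
By summation by parts, this is at most the value of the best fixed cutoff for the multiset $\{X_j,\dots,X_n\}$. That multiset is distributed as $\{X_1,\dots,X_m\}$ with $m=n-j+1$. Summing over $j$ proves (6).

Now use the constant schedule $a\equiv\alpha$ and the anchor $z$ from (1). Set $\lambda=(1+8/\alpha)\nu$ and $\lambda'=\lambda/(1-K_0/\alpha)$. Let $d$ maximize $W_m^{\lambda'}$. By Lemma 1(b), applied to the multiset $\{X_1,\dots,X_m\}$, truncating $d$ at $h(\lambda)$ loses at most $(K_0/\alpha)\lambda'C_m(d)$ sources. Hence $W_m^{\lambda'}(d)\le W_m^\lambda(D)$, where $D$ maximizes $W_m^\lambda$ over the depths up to $h(\lambda)$. This $D$ is acceptable.

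Put $g=w_\nu(z)-w_\nu(D)\ge0$, so that $|F(D)-F(z)|\le g+\nu c(D)+\nu c(z)$. By (2) and Lemma 3,
$$\begin{aligned}W_m^\lambda(D)-\xi_m&\le m\Big(w_\nu(z)-g-\frac8\alpha\nu c(D)\Big)+\frac{4m}\alpha\big(g+2\nu c(D)+\nu c(z)\big)+Z\alpha_m\\&\le mw_\nu(z)+4m\nu c(z)/\alpha+Z\alpha_m.\end{aligned}$$
Substitute this in (6), and use $E[\xi_m]=0$, (1) and (5). □

### 3.2 An algorithm when the set of depths is unknown

The algorithm lowers the charge $\lambda$ gradually. At each charge it visits the locations in batches of doubling size. It drills each batch to the largest depth that the earlier batches have not ruled out.

> **Algorithm 1:** One round at charge $\lambda$.
>
> 1. Set $D_{1/2}=h(\lambda)$ and drill location 1 to this depth.
> 2. For $m=1,2,4,\dots$ with $m<n$: let $D_m$ be the largest depth at most $D_{m/2}$ that is acceptable for $(m,\lambda)$, and drill locations $m+1,\dots,\min(2m,n)$, in order, to depth $D_m$.

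Drilling at a location always stops at oil. Step 2 is well defined, because $0$ is acceptable and the first $m$ locations have been explored to depth $D_{m/2}$.

> **Algorithm 2:** Finding sources with budget $T$ and schedule $a$.
>
> 1. Start with a charge $\lambda$ such that $h(\lambda)=0$.
> 2. Run Algorithm 1 at charge $\lambda$, reusing all earlier drilling. Replace $\lambda$ by $(1-1/a(\lambda))\lambda$ and repeat.
> 3. Stop as soon as the next step would exceed $T$, or all $n$ locations have yielded oil.

The acceptability inequality can be written as
$$C_m(D)-C_m(d)\le\big(N_m(D)-N_m(d)+a_m(\lambda)\big)/\lambda.$$
Both its right side and $h(\lambda)$ are nonincreasing in $\lambda$. By induction on $m$, so is $D_m$. Thus the rounds are *nested*: a round contains all the drilling of any round at a higher charge.

A good depth may be rejected by bad luck. The next lemma, proved in the Appendix, says that an almost equally good depth survives. Its error does not grow with the number of batches.

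**Lemma 6.** *Let $t$ be $\nu$-optimal. There is a random variable $G_t\ge0$ with $\|G_t\|_2\lesssim1$ such that the following holds. For every $\lambda$ in the window and every $m$ in Step 2 of its round, some $d\le\min(D_m,t)$ is acceptable for $(m,\lambda)$ and satisfies*
$$w_\lambda(d)\ge w_\lambda(t)-G_t\,\nu c(t)/\alpha.$$

For an interval $I=(i,j]$ of locations, let $N^\lambda(I)$ and $C^\lambda(I)$ be the number of sources found and the total depth drilled in $I$ by a complete round at charge $\lambda$. Put $\xi(I)=\xi_j-\xi_i$, and note that $\xi([1,n])=0$. Define
$$\rho(\nu)=\nu T/a(\nu)+\Lambda(a(\nu)).$$

**Lemma 7.** *Let $(b,\nu)$ be a supporting pair with $b\le T$, and use the anchor $z$ from (1). There is a random variable $U\ge0$ with $\|U\|_2\lesssim\rho(\nu)$ such that, for every $\lambda$ in the window and every $I=(i,j]$ with $C^\lambda([1,j])\le T$,*
$$N^\lambda(I)-\lambda C^\lambda(I)-\xi(I)\ge\frac{|I|}n(\Phi(b)-\lambda b)-U,\tag{7}$$
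$$N^\lambda(I)-\nu C^\lambda(I)-\xi(I)\le\frac{|I|}n(\Phi(b)-\nu b)+U.\tag{8}$$
*Moreover, for an absolute constant $K_1$,*
$$C^{2\nu}([1,n])\le b+K_1T/\alpha+Z\Lambda(\alpha)/\nu.\tag{9}$$

*Proof.* Fix a batch $(m,2m]$ and write $D=D_m$. For $t\in\{z,z'\}$, take $d$ from Lemma 6. We have
$$0\le F(t)-F(z)\le\nu c(t),\qquad 0\le F(t)-F(d)\le(4+G_t)\nu c(t).$$
So Lemma 3 gives $\Delta_m(d)\lesssim(1+G_t)m\nu c(t)/\alpha+Z\alpha_m$. Since $D$ is acceptable and $d\le D$, inequality (2) yields
$$mw_\lambda(D)+4\Delta_m(D)\ge mw_\lambda(t)-O\big((1+G_t)m\nu c(t)/\alpha\big)-Z\alpha_m.\tag{10}$$

We next bound $\Delta_m(D)$. If $D\ge z$, optimality of $z$ gives $0\le F(D)-F(z)\le\nu c(D)$. If $D<z$, use (10) with $t=z$ and bound $\Delta_m(D)$ by Lemma 3. After absorbing the term $(4m/\alpha)(F(z)-F(D))$, we get
$$m(F(z)-F(D))\lesssim(1+G_z)m\nu c(z)+Z\alpha_m.$$
In both cases Lemma 3 now gives $\Delta_m(D)\lesssim r_m$, where
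$$r_m=\frac{m\nu c(D_m)}\alpha+(1+G_z+G_{z'})\frac mn\cdot\frac{\nu b}\alpha+Z\alpha_m.$$
Average (10) over $t\in\{z,z'\}$, with the weights that represent $(b,\Phi(b))$. Together with (1), this shows
$$mw_\lambda(D)\ge\frac mn(\Phi(b)-\lambda b)-O(r_m),\qquad mw_\nu(D)\le\frac mn(\Phi(b)-\nu b).$$
Applying (2) at both ends of $I\cap(m,2m]$ proves (7) and (8) for this piece of $I$, with error $O(r_m)$. Location 1 contributes error $O(\alpha^{1/4})$.

Only batches with $m<j$ meet $I$. For such $m\ge2$, the locations in $(m/2,m]$ have cutoff at least $D_m$. Hence, by Lemma 3,
$$\nu C^\lambda((m/2,m])\ge(1/2-2/\alpha)\,m\nu c(D_m)-Z\alpha_m.$$
These intervals are disjoint subsets of $[1,j]$, and $\nu c(D_1)\le4\alpha^{1/4}$. Thus $\sum_{m<j}m\nu c(D_m)\lesssim\nu T+Z\Lambda(\alpha)$ by (5). The total error is therefore at most
$$U=O\big((1+G_z+G_{z'})\nu T/\alpha\big)+Z\Lambda(\alpha),$$
which proves (7) and (8).

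For (9), let $\lambda=2\nu$. If $D>z$, compare $D$ with $z$ in the definition of acceptability. Lemma 3 and the inequality $F(D)-F(z)\le\nu(c(D)-c(z))$ give
$$m\nu(c(D)-c(z))\lesssim m\nu c(D)/\alpha+Z\alpha_m.$$
So $mc(D)\le(1+O(1/\alpha))mc(z)+Z\alpha_m/\nu$, which also holds when $D\le z$. By Lemma 3, the cost of the batch is at most its size times $c(z)$, plus $O(mc(z)/\alpha)+Z\alpha_m/\nu$. Sum over the batches, add at most $h(\lambda)$ for location 1, and use (1) and (5). □

**Lemma 8.** *There is an absolute constant $K$ with the following property. For every schedule, instance and $T>0$, there is $\mu>0$ such that Algorithm 2 satisfies*
$$\mathrm{ALG}(T)\ge\mathrm{OPT}(B)+\mu(T-B)-K\rho(\mu)\qquad\text{for all }0\le B\le T.$$

*Proof.* The supporting pairs $(b,\nu)$ form a connected curve, on which $T-b-(K_1+1)\rho(\nu)/\nu$ is continuous. This function is negative for small $\nu$. It is positive for large $\nu$, where $b=0$ and $\rho(\nu)/\nu\le T/a_*+o(1)$. So some supporting pair $(b,\mu)$ has
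$$\mu(T-b)=(K_1+1)\rho(\mu).\tag{11}$$
By Lemma 5 with $\alpha=a(\mu)$, it suffices to show that $\mathrm{ALG}(T)\ge\Phi(b)-O(\rho(\mu))$.

For $i\ge0$, put $\nu_i=2^i\mu$ and choose supporting pairs $(b_i,\nu_i)$ with $b_i\le b_0=b$. Let $U_i$ be the corresponding variables from Lemma 7. Let $\lambda$ be the charge of the first round whose complete cost exceeds $T$, with $\lambda=0$ if there is none. If $\lambda>0$, the preceding round has charge $\lambda^+\le2\lambda$.

*Case 1: $\lambda<\mu/4$.* By nestedness, all the drilling of the round at charge $\mu/2$ has been done. Apply (7) and (8) to this round with $I=[1,n]$. Twice (7) minus (8) shows that it finds at least $\Phi(b)-3U_0$ sources.

*Case 2: $\lambda\ge\mu/4$.* Define the *index* $i$ to be $0$ if $\lambda<2\mu$, and by $\nu_i\le\lambda<2\nu_i$ otherwise. Both $\lambda$ and $\lambda^+$ lie in the window of $\nu_i$.

Suppose the algorithm stops at location $j$. Put $I=[1,j-1]$ and $I'=[j,n]$. By nestedness,
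$$T-h(\lambda)\le C^\lambda(I)+C^{\lambda^+}(I')\le T.$$
Apply (7) to $I$ at charge $\lambda$ and to $I'$ at charge $\lambda^+$. The $\xi$ terms cancel, so the number of sources found is at least
$$\Phi(b_i)+\lambda(T-b_i)-\lambda h(\lambda)-(\lambda^+-\lambda)b_i-2U_i.$$
The first two terms sum to at least $\Phi(b)$. This is clear for $i=0$. For $i\ge1$, their sum is at least $\Phi(b_i)+\nu_i(b-b_i)\ge\Phi(b)$. The next two terms are $O(\rho(\nu_i))$, since $\lambda^+-\lambda=\lambda^+/a(\lambda^+)$. Thus, when the index is $i$, the shortfall from $\Phi(b)$ is bounded by a variable of $L_2$ norm $O(\rho(\nu_i))=O(2^i\rho(\mu))$.

It remains to show that large indices are rare. If the index is $i\ge1$, nestedness gives $C^{\nu_i}([1,n])>T$. The definition of a schedule implies $\Lambda(a(\nu_{i-1}))\le2^{3(i-1)/4}\rho(\mu)$. Hence (9), applied to $(b_{i-1},\nu_{i-1})$, gives
$$T<b+K_1T/a(\mu)+Z\,2^{-(i-1)/4}\rho(\mu)/\mu.$$
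By (11), this forces $Z>2^{(i-1)/4}$. The sixteenth moment bounds the probability of this event by $O(2^{-4i})$. By Cauchy–Schwarz, the expected shortfall over all cases is $O(\rho(\mu))\sum_{i\ge0}2^i2^{-2i}=O(\rho(\mu))$. □

Two choices of schedule give our upper bounds.

**Theorem 9.** *For each $\epsilon\in(0,1]$ there is an oblivious algorithm that is not told its budget and satisfies, for every instance and every $B$,*
$$\mathrm{ALG}((1+\epsilon)B)\ge\mathrm{OPT}(B)-O\big(\epsilon^{-1}\ln(2+\epsilon^2n)\big).$$

*Proof.* Use the constant schedule $a\equiv\max(a_*,2K)/\epsilon$. The order of drilling then does not depend on $T$. For $T=(1+\epsilon)B$ we have $\mu(T-B)\ge\epsilon\mu T/2\ge K\mu T/a$. Lemma 8 leaves a loss of at most $K\Lambda(a)\lesssim\Lambda(1/\epsilon)$. □

**Theorem 10.** *There is an oblivious algorithm, given only $n$ and $T$, that never drills more than $T$ and has the following guarantee. For every instance and every $\epsilon\in[0,1]$, if $k=\mathrm{OPT}(T/(1+\epsilon))>0$, then*
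$$\mathrm{ALG}(T)\ge k-O(R(n,k,\epsilon)).$$

*Proof.* Run Algorithm 2 with
$$a(\lambda)=a_*+\sqrt{\kappa/\ell},\qquad \kappa=\min(\lambda T,n),\qquad \ell=2+\ln(n/\kappa).$$
This is a schedule, because the derivative of $\ln\sqrt{\kappa/\ell}$ with respect to $\ln\kappa$ is $(1+1/\ell)/2\in[1/2,3/4]$. We claim that
$$\rho(\mu)\lesssim\delta\mu T+\Lambda(1/\delta)\qquad\text{for all }\mu>0\text{ and }\delta\in[n^{-1/2},1].$$

If $\mu T\ge n$, then $\rho(\mu)\lesssim\mu T/\sqrt n\le\delta\mu T$. Otherwise $\kappa=\mu T$, and $\rho(\mu)\lesssim\sqrt{\kappa\ell}+\ln(2+n)$. The second term is at most $\ln(2+\delta^2n)+2\ln(1/\delta)\lesssim\Lambda(1/\delta)$. For the first term there are two cases:

- If $\kappa\ge\delta^{-2}$, then $\sqrt{\kappa\ell}\le\delta\kappa+\ell/\delta\lesssim\delta\kappa+\Lambda(1/\delta)$.
- If $\kappa<\delta^{-2}$, then $\sqrt{\kappa\ell}\le\delta^{-1}\sqrt{2+\ln(\delta^2n)}\lesssim\Lambda(1/\delta)$, because $\kappa\ell$ increases with $\kappa$.

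This proves the claim. By Lemma 8, there is an absolute constant $K'\ge1$ such that
$$\mathrm{ALG}(T)\ge\mathrm{OPT}((1-K'\delta)T)-O(\Lambda(1/\delta))\qquad\text{whenever }n^{-1/2}\le\delta\le1/K'.\tag{12}$$

We now check the three terms of $R$. The loss is trivially at most $k$.

For the second term, take $\delta=\sqrt{\ln(en/k)/k}\ge n^{-1/2}$. If $\delta>1/K'$, the trivial bound suffices. Otherwise, note that $\mathrm{OPT}((1-K'\delta)T)\ge(1-K'\delta)k$, since the adversary may do nothing with probability $K'\delta$. Then (12) bounds the loss by $O(\delta k+\Lambda(1/\delta))=O(\sqrt{k\ln(en/k)})$.

For the third term, if $\epsilon\ge2K'/\sqrt n$, take $\delta=\epsilon/(2K')$ in (12) and use $1-\epsilon/2\ge1/(1+\epsilon)$. For smaller $\epsilon$, the second term is already at most $\sqrt n\lesssim1/\epsilon$. □

## 4 A matching lower bound

The hard instances have many layers of oil with nearly equal yields per unit of drilling. We first bound the gain from stopping an urn at a favorable moment. The next lemma plays the role of the "Boxes of Gold" lemma of [1].

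**Lemma 11.** *Suppose a strategy draws $\tau$ balls from an urn of $u$ balls, of which $pu\ge1$ are marked. The expected number of marked balls drawn is at most*
$$pE[\tau]+O\big(\sqrt{pu}\,(E[\tau]/u)^{3/4}\big).$$

*Proof.* Let $V_t$ be the number of marked balls among the first $t$, minus $pt$. Put $V^*=\max_t|V_t|$ and $\sigma=\min(\tau,\lfloor u/2\rfloor)$. Since $V_t/(u-t)$ is a martingale, optional stopping gives
$$E[V_\sigma]=-E[V_\sigma\sigma/(u-\sigma)]\le2E[V^*\tau/u].$$
Also $V_\tau-V_\sigma\le4V^*\tau/u$. By Hölder's inequality, $E[V_\tau]\le6\|V^*\|_4(E[\tau]/u)^{3/4}$. Lemma 2 gives $\|V^*\|_4\lesssim\sqrt{pu}$. □

**Lemma 12.** *There are absolute constants $r_0\in\mathbb N$ and $\beta>0$ with the following property. Let $v\ge1$, $r$ and $f$ be integers with $r_0\le r\le\beta\ln(n/v^2)$ and $0\le f\le n/16$, and let $0\le\epsilon\le1/(64v)$. For some $B$, every oblivious algorithm whose expected cost is at most $(1+\epsilon)B$ on all instances finds, in expectation, at most $\mathrm{OPT}(B)-\Omega(vr)$ sources on some instance with $f\le\mathrm{OPT}(B)\le f+O(v^2r)$.*

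*Proof.* Put $\Gamma=1/v$, $k_0=v^2r$ and $L=K_2r$, where $K_2$ is a large even constant. We use rational depths. Multiplying all depths and budgets by a common denominator makes the depths integral.

*The instances.* The instance $\mathcal I_0$ has $f$ sources at depth $1/n$. Below them are layers $j=0,\dots,L$, with $n_j=4^jk_0$ sources in layer $j$. The other locations have no oil. For small $\beta$, the layers contain at most $n/16$ sources in total.

Let $u_j\ge7n/8$ be the number of locations with no oil above layer $j$, and put $p_j=n_j/u_j$. Layer 0 lies $p_0/(1+\Gamma/8)$ below depth $1/n$. For $j\ge1$, layer $j$ lies $p_j$ below layer $j-1$. So layer 0 yields $1+\Gamma/8$ sources per unit of drilling, and the deeper layers yield 1. Clearing layer 0 from depth $1/n$ costs $B_0=k_0/(1+\Gamma/8)$. Set $B=B_0+1$.

For $1\le i<L$, obtain $\mathcal I_i$ by moving $\Gamma n_i$ sources from layer $i+1$ to layer $i$. This changes only the urns of layers $i$ and $i+1$ in Lemma 4. Their marked fractions become $(1+\Gamma)p_i$ and a number in $[(1-\Gamma/4)p_{i+1},p_{i+1}]$, respectively.

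*The adversary.* On $\mathcal I_0$, it finds $f+(1+\Gamma/8)B_0$ sources. On $\mathcal I_i$, clearing layers $0,\dots,i$ from depth $1/n$ costs $A=B_0+n_1+\dots+n_i\le4n_i/3$ and finds at least $A+\Gamma n_i$ sources. Collecting the top $f$ sources and then doing this with probability $B_0/A$ shows that $\mathrm{OPT}(B)\ge f+(1+3\Gamma/4)B_0$.

*An arbitrary strategy.* Suppose its expected cost is at most $(1+\epsilon)B\le4k_0$, and let $\tau_j$ count its draws from the urn of layer $j$. Then $E[\tau_j]/u_j\lesssim4^{-j}$. The error terms of Lemma 11 therefore sum to
$$O\Big(\sum_j\sqrt{4^jk_0}\;4^{-3j/4}\Big)=O(\sqrt{k_0}).$$
Put $x=E[\tau_0]/u_0$ on the instance in question. The draws from layer 0 cost $xB_0$ in expectation. Accounting for the remaining budget at the best yield of the deeper layers, the expected number of sources is at most
$$\begin{aligned}&f+B_0(1+\epsilon+\Gamma x/8)+O(\sqrt{k_0})&&\text{on }\mathcal I_0,\\&f+B_0(1+2\epsilon+\Gamma-7\Gamma x/8)+O(\sqrt{k_0})&&\text{on }\mathcal I_i,\ i\ge1.\end{aligned}$$
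In particular, $\mathrm{OPT}(B)\le f+O(k_0)$ on all these instances.

Recall that $\epsilon\le\Gamma/64$. If $x\le3/4$ on $\mathcal I_0$, or $x\ge1/2$ on some $\mathcal I_i$ with $i\ge1$, then the loss on that instance is at least
$$\Gamma B_0/64-O(\sqrt{k_0})\ge vr/72-O(v\sqrt r).$$
This is $\Omega(vr)$ for large $r_0$.

*An oblivious algorithm.* Suppose that $x>3/4$ on $\mathcal I_0$. On that instance, some odd $i$ has $p_iE[\tau_i]+p_{i+1}E[\tau_{i+1}]\le8k_0/L$. Put $t_j=\lfloor64k_0/(Lp_j)\rfloor$. By Markov's inequality, with probability at least $7/8$ we have $\tau_j\le t_j$ for both $j\in\{i,i+1\}$.

For a two-color urn of $u$ balls, the distributions of $t$ draws with and without replacement differ by at most $4t/u$ in total variation [10]. For $t_j$ draws from either of our two urns, this is $O(1/L)$ on both instances. With replacement, the relative entropy between the draws on $\mathcal I_i$ and on $\mathcal I_0$ is $O(t_jp_j\Gamma^2)=O(1/K_2)$.

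By Pinsker's inequality, for large $K_2$ we can couple these initial draws of both urns so that they agree with probability at least $7/8$. Use the same coins and the same remaining urns on the two instances. The runs then coincide with probability at least $3/4$. As $0\le\tau_0/u_0\le1$, it follows that $x\ge1/2$ on $\mathcal I_i$. □

**Theorem 13.** *Let $n$ exceed a suitable absolute constant, and let $1\le k\le n$ and $0\le\epsilon\le1/64$. There is a budget $B$ with the following property. Every oblivious algorithm whose expected cost is at most $(1+\epsilon)B$ on all instances finds, in expectation, at most*
$$\mathrm{OPT}(B)-\Omega(R(n,k,\epsilon))$$
*sources on some instance with $\mathrm{OPT}(B)=\Theta(k)$. The algorithm may know $n$, $k$, $\epsilon$ and $B$.*

*Proof.* Changing $k$ by a constant factor changes $R$ by at most a constant factor. So we may assume that $k\le n/32$, and that both $k$ and $\ell=\ln(n/k)$ are at least $r_0/\beta$. We apply Lemma 12 with $f=\lceil k\rceil$.

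If $k\le\ell$, take $v=1$ and $r=\lfloor\beta k\rfloor$. Then $v^2r=O(k)$, and the loss is $\Omega(k)$.

Otherwise, take
$$v=\Big\lfloor\min\big\{\sqrt{k/\ell},\ 1/(64\epsilon)\big\}\Big\rfloor,\qquad r=\lfloor\beta\ln(n/v^2)\rfloor\ge r_0.$$
Since $t\ln(n/t)$ increases for $t\le n/e$, we have $v^2r\le\beta(k/\ell)\ln(n\ell/k)\le2\beta k$. Also $n/v^2\ge\max(n/k,\epsilon^2n)$. If the first term attains the minimum defining $v$, then $vr=\Omega(\sqrt{k\ell})$. If the second does, then $vr=\Omega(\epsilon^{-1}\ln(2+\epsilon^2n))$. □

**Remark:** The algorithm of Theorem 9 uses $\epsilon$, and that of Theorem 10 uses the budget. We leave open whether one algorithm can attain the optimal trade-off while knowing neither.

## A Omitted Proofs

Both proofs use Hoeffding's comparison theorem [11]; see [12] for the vector form. It states that, for a sample of fixed size from a finite collection of vectors, the expectation of a convex function of the sum is no larger without replacement than with replacement.

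### A.1 Lemma 2

Let $V_j$ be the vector of signed deviations after $j$ locations, indexed by the sets $J$. Only finitely many coordinates are distinct. Let $|\cdot|$ be the maximum norm, and let $q\ge2$.

As observed by Serfling [13], $V_j/(n-j)$ is a martingale for $j<n$. With $r=\min(2m,\lfloor n/2\rfloor)$, Doob's inequality gives
$$E\Big[\max_{j\le r}|V_j|^q\Big]\le4^qE[|V_r|^q].$$
If $r<j\le\min(2m,n)$, then $-V_j$ is the deviation of the last $n-j\le r$ locations. These indices obey the same bound by symmetry.

By Hoeffding's theorem, we may bound $E[|V_r|^q]$ for independent samples. Symmetrization bounds it by
$$2^qE\Big[\max_J\Big|\sum_{i\le r}\sigma_i\mathbf 1[X_i\in J]\Big|^q\Big],$$
where the $\sigma_i$ are independent random signs. The sets are nested. So, given the samples, these sums are positions of one simple random walk with $H$ steps, where $H$ counts the samples in the union of the sets. The variable $H$ is binomial with mean at most $2s$. By the Doob and Khintchine inequalities, the expectation is $O_q(E[H^{q/2}])$. This is $O_q(s^{q/2})$, since $s\ge1$. □

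### A.2 Lemma 6

If $t=0$, take $d=0$. Otherwise put $\gamma=\nu c(t)$, so that $0<\gamma\le F(t)\le1$. In this proof the anchor is $t$.

*The surviving depth.* Start with $d_{1/2}=\min(t,h(\lambda))$. If $d_{m/2}$ is acceptable for $(m,\lambda)$, put $d_m=d_{m/2}$. Otherwise let $d_m$ maximize $W_m^\lambda$ over the depths up to $d_{m/2}$, and say that a *change* occurs at $m$. In both cases $d_m$ is acceptable, and by induction $d_m\le\min(D_m,t)$.

Define
$$y=1+\max_m\,(w_\lambda(t)-w_\lambda(d_m))^+/\gamma,$$
where the maximum includes $m=1/2$. We must bound $y-1$, uniformly in $\lambda$, by a variable of $L_2$ norm $O(1/\alpha)$. By Lemma 1(b) and (4), the initial term is $O(1/\alpha)$.

*The cost of a change.* Every depth $d$ in our sequence satisfies $|F(d)-F(t)|+\nu c(d)\le5y\gamma$. Lemma 1(a) gives $\nu\ell_i(d)\le2$ for $i\ge1$, and (4) gives $\nu\ell_0(d)\le4\alpha^{1/4}$. Write $s=m\gamma$. Then (3) yields
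$$\Delta_m(d)\le5\eta sy+Z(1/\eta+\alpha^{1/4}).$$
At a change, $W_m^\lambda(d_m)>W_m^\lambda(d_{m/2})+a_m(\lambda)$. By (2), the increment $\delta_m=(w_\lambda(d_{m/2})-w_\lambda(d_m))^+/\gamma$ satisfies
$$\delta_m\le\frac1s\Big(40\eta sy+Z_m(1/\eta+\alpha^{1/4})-\alpha_m/4\Big)^+.\tag{13}$$
Here $Z_m$ follows the convention for $Z$, and we may choose a deterministic $\eta\in(0,1]$ for each $m$. We have $y-1\le O(1/\alpha)+\sum_m\delta_m$. Split this sum at $s_0=\sqrt\alpha/50$, and recall that $s$ doubles from one term to the next.

*Terms with $s<s_0$.* Put $u=s/s_0$. A change requires $\lambda C_m(d_{m/2})>a_m(\lambda)\ge\sqrt\alpha/2$. It therefore implies the event
$$4\nu\,C_m(\min(t,h(\nu/4)))>\sqrt\alpha/2,$$
which does not depend on $\lambda$. Let $I_m$ be its indicator. The left side has mean at most $4s$, and its summands lie in $[0,16\alpha^{1/4}]$. The Chernoff bound, which applies by Hoeffding's theorem, gives
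$$\Pr[I_m=1]\le(8es/\sqrt\alpha)^{\alpha^{1/4}/32}\le(u/2)^{\alpha^{1/4}/32}.$$
For large $a_*$, this implies $\|I_m\|_{16}\le u^3/\alpha$.

Taking $\eta=u/320$ in (13) gives $\delta_m\le I_m(uy/8+Z_mu^{-2})$. Set $Q=\sum_{s<s_0}I_m(1+Z_m)u^{-2}$. Since $\sum_{s<s_0}u<2$, Hölder's inequality gives $\|Q\|_8\lesssim1/\alpha$. Moreover,
$$\sum_{s<s_0}\delta_m\le\min\{y/4+Q,\ yQ\}.\tag{14}$$

*Terms with $s\ge s_0$.* Taking $\eta=s^{-1/2}$ in (13) gives
$$\delta_m\le\frac1s\Big(\sqrt s\,(40y+Z_m)-\alpha_m/4\Big)^+.\tag{15}$$
As $\sum_{s\ge s_0}s^{-1/2}\lesssim\alpha^{-1/4}$, these terms sum to at most $y/4+Z$ for large $a_*$. Together with the first bound in (14), this shows that $y\le\bar y$, where $\bar y=O(1+Q+Z)$ does not depend on $\lambda$ and $\|\bar y\|_8\lesssim1$.

*Conclusion.* We now substitute $\bar y$ for $y$ in (14) and (15). Put $A_m=40\bar y+Z_m$, so that $\|A_m\|_8\lesssim1$.

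- The terms with $s<s_0$ sum to at most $\bar yQ$.
- The terms with $s\ge\alpha^2$ sum to at most $\sum_{s\ge\alpha^2}A_m/\sqrt s$.
- For $s_0\le s<\alpha^2$, we have $m\ge s$, and hence $\alpha_m\ge\alpha^{1/2}s^{1/4}$. Applying $(x-\theta)^+\le x^4/\theta^3$ to (15) gives $\delta_m\lesssim A_m^4s^{1/4}\alpha^{-3/2}$.

Since $\sum_{s\ge\alpha^2}s^{-1/2}\lesssim1/\alpha$ and $\sum_{s<\alpha^2}s^{1/4}\lesssim\alpha^{1/2}$, each of the three totals is bounded by a variable of $L_2$ norm $O(1/\alpha)$ that does not depend on $\lambda$. Adding the initial term and multiplying by $\alpha$ gives the required $G_t$. □
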